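\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\curl}{curl}

\begin{document}
\title{Optimal Edge Sampling for Joint Filter and Topology Inference over Simplicial Complexes}
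\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive algorithms over simplicial complexes try to learn a filter, together with the set of filled triangles, from outputs observed on a subset of the edges. This paper determines how small that subset can be. We consider a dense random complex on $N$ vertices, which has $\Theta(N^2)$ edges and $\Theta(N^3)$ candidate triangles, and an unknown filter of order $M$. The number of observed edges that is necessary and sufficient for exact identification has order $N^2$ for $M=1$, $N\log N$ for $M=2$, and $N/(M^2\log N)$ for $3\le M\le N^{1/50}$. If the triangle indicators are relaxed to $[0,1]$, the last threshold becomes $N/M$. The sampling sets are explicit, and the constants do not depend on $M$. Above the relaxed threshold and for fixed $M$, least-mean-squares recursions followed by linear algebra recover every triangle from noisy streaming data in polynomial time. The main step of the proof is an anti-concentration bound for the successive powers of a random Hodge Laplacian, with an exponent quadratic in the number of powers.
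\end{abstract}

\begin{IEEEkeywords}
Topological signal processing, simplicial complexes, topology inference, sampling, identifiability, adaptive learning.
\end{IEEEkeywords}

\section{Introduction}
Topological signal processing describes flows on a network through the Hodge Laplacians of a simplicial complex \cite{BS}, and processes them with polynomials in these matrices \cite{SCF}. The underlying graph is often known. Which of its 3-cliques are filled triangles is usually unknown, and has to be inferred from data.

Marinucci, Battiloro and Di Lorenzo \cite{MBD} developed a least-mean-squares (LMS) framework for this setting, in which the output of an unknown filter is observed on some of the edges. For a known complex, they optimize the sampling probabilities and find numerically that a few edges are enough. For an unknown complex, they formulate a nonconvex problem in the filter coefficients and the binary triangle indicators, relax the indicators to $[0,1]$, and propose an alternating method that is assessed by simulation. These two parts of their work lead to a question that neither answers. \emph{Can a few observed edges reveal the whole complex as well as the filter, and how many are needed?}

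Other approaches to learning triangles use smoothness of the flows \cite{BS}, binary linear programming \cite{SL}, or state-space models \cite{Kalman,Track}. The method of \cite{BILM} allows partially observed edge signals, and is proved to reach a stationary point of a penalized problem. To our knowledge, none of these works determines the number of edges required for exact recovery. In system identification, the results of \cite{HGB,WTC} on partial measurements concern the weights or transfer functions of a given graph.

The closest mathematical results concern walk matrices. A random graph with adjacency matrix $\mathbf A$ is identified by the $N$ vectors $\one,\mathbf A\one,\dots,\mathbf A^{N-1}\one$ \cite{OT,LS}. Verbitsky and Zhukovskii \cite{VZ} note that, by counting, the first $o(\sqrt{N/\log N})$ of them do not suffice. Our necessary condition for binary indicators is the same count, which goes back to coin weighing \cite{ER}. Our main task is to prove that, in the model of \cite{MBD}, this count is attained.

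\noindent\textbf{Contributions.}
\begin{itemize}
\item On every graph, we characterize all global minimizers of the joint problem by one linear subspace. Once a single observed edge lies in a filled triangle, not knowing the filter costs no further edges (Lemma~\ref{lem:min}).
\item For dense random complexes and $M\le N^{1/50}$, we find the minimum number of observed edges up to constant factors, both for the binary problem and for its relaxation (Theorem~\ref{th:main}). This is the main result. The lower bounds behind the case $M\ge3$ hold on every graph (Theorem~\ref{th:conv}).
\item We give an online algorithm that recovers the topology exactly, with a finite-sample guarantee (Theorem~\ref{th:alg}).
\end{itemize}

\noindent\textbf{Outline.} Section II sets up the model. Section III describes the minimizers, Section IV gives the sampling thresholds, and Section V the algorithm. Section VI concludes. All proofs are in the appendices.

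\noindent\textbf{Notation.} The indicator vector of an oriented edge $e$ is $\one_e$, and $\|\cdot\|$ is the Euclidean or spectral norm. The field with two elements is $\FF$, and $\log$ has base two. An event holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$.

\section{Background}
\subsection{Simplicial Complexes and Signals}
\noindent\textbf{Flows and Laplacians.} Let $G$ be a known graph with $N$ vertices, $E$ edges and $T$ 3-cliques, which we simply call \emph{cliques}. Let $\cN_{xy}$ be the set of common neighbors of the vertices $x$ and $y$. We view an edge signal as a function with $\bv(x,y)=-\bv(y,x)$. For a clique $xyc$, let $\bb_{xyc}$ be the unit flow along $x\to y\to c\to x$, and put
\[
\curl\bv(x,y,c)=\bb_{xyc}^T\bv=\bv(x,y)+\bv(y,c)+\bv(c,x).
\]
For $\bt\in\mathbb R^T$, the upper Laplacian is $\bL(\bt)=\sum_\tau t_\tau\bb_\tau\bb_\tau^T$. Equivalently,
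\begin{equation}\label{eq:L}
[\bL(\bt)\bv](x,y)=\sum_{c\in\cN_{xy}}t_{xyc}\curl\bv(x,y,c).
\end{equation}
The filled triangles are given by $\bt^o\in\{0,1\}^T$, and we write $\bL=\bL(\bt^o)$. The lower Laplacian is $\bL_d=\mathbf B_1^T\mathbf B_1$, where $\mathbf B_1$ is the incidence matrix of $G$. It satisfies $\bL_d\bL(\bt)=\mathbf0$. For the complete complex the two Laplacians add up to $N\mathbf I$, so every complex has $\|\bL\|\le N$.

\noindent\textbf{Random complexes.} Fix $\varphi\in(0,1]$ and $p\in(0,1)$. In the model $\mathcal X(N,\varphi,p)$, each edge is present independently with probability $\varphi$, and each clique is then filled independently with probability $p$ \cite{CF}. The case $\varphi=1$ is the Linial--Meshulam model \cite{LM}. The synthetic experiments of \cite{MBD} also use random graphs with randomly filled cliques.

\subsection{Observation Model}
For filter coefficients $\bh\in\mathbb R^{2M+1}$, with the convention $h_{0,d}=0$, define
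\[
\bg_{e,m}(\bh,\bt)=h_{m,u}\bL(\bt)^m\one_e+h_{m,d}\bL_d^m\one_e,\qquad 0\le m\le M.
\]
Stack these vectors into $\bg_e(\bh,\bt)$, and the inputs $\bx(n),\dots,\bx(n-M)$ into $\bar\bx(n)$. The model of \cite{MBD} is
\begin{equation}\label{eq:model}
y_e(n)=d_e(n)\big[\bg_e(\bh^o,\bt^o)^T\bar\bx(n)+\nu_e(n)\big],
\end{equation}
where $\nu_e(n)$ is noise and $d_e(n)\in\{0,1\}$ has mean $\pi_e$. As in \cite{MBD}, the input is known and the output is sampled. The edges of $\cS=\{e:\pi_e>0\}$ are called \emph{sensors}.

\textit{Assumption 1 (Excitation):} The input, noise and sampling processes are stationary and mutually independent. Input and noise have zero mean and finite variance, and $\bar\bx(n)$ has positive definite covariance.

\textit{Assumption 2 (Active taps):} $h^o_{m,u}\ne0$ for $1\le m\le M$.

Both assumptions are in force throughout.

\section{Joint Filter and Topology Identifiability}
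The joint inference problem of \cite{MBD} is to minimize
\[
J(\bh,\bt)=\sum_e\mathbb E\big|y_e(n)-d_e(n)\,\bg_e(\bh,\bt)^T\bar\bx(n)\big|^2
\]
over $\bh$ and $\bt\in\{0,1\}^T$. By Assumption 1, a pair is a minimizer exactly when $\bg_e(\bh,\bt)=\bg_e(\bh^o,\bt^o)$ for all $e\in\cS$. All minimizers therefore generate the same data, and no method can tell them apart. When $\bt$ is relaxed, there is a trivial ambiguity: $\bt$ can be multiplied by $\lambda>0$ and each $h_{m,u}$ by $\lambda^{-m}$. We call this a \emph{rescaling}.

\begin{definition}
The set $\cS$ is \emph{identifying} if $(\bh^o,\bt^o)$ is the only minimizer of $J$ with $\bt\in\{0,1\}^T$. It is \emph{tight} if every minimizer with $\bt\in[0,1]^T$ is a rescaling of $(\bh^o,\bt^o)$.
\end{definition}

Although $J$ has degree $2M$ in $\bt$, its minimizers have a linear description. Put $\bw_{e,m}=\bL^m\one_e$ and
\begin{equation}\label{eq:K}
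\cK=\{\bd\in\mathbb R^T:\ \bL(\bd)\bw_{e,m}=\mathbf0\ \text{ for all } e\in\cS,\ 0\le m<M\}.
\end{equation}

\begin{lemma}\label{lem:min}
Every $\bd\in\cK$ vanishes on the cliques that contain a sensor, and $(\bh^o,\bt^o+\bd)$ minimizes $J$. Conversely, suppose that some sensor lies in a filled triangle. Then every minimizer with $\bt\in[0,1]^T$ is a rescaling of such a pair, with $\lambda=1$ if $\bt$ is binary. In particular, if also $\cK=\{\mathbf0\}$, then $\cS$ is identifying and tight.
\end{lemma}
\begin{proof} See Appendix A. \end{proof}

\section{Optimal Sampling Strategies}
\subsection{Sampling Thresholds}
Define $s_{\rm bin}$ and $s_{\rm box}$ as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $M=1$ & $M=2$ & $M\ge3$\\
\midrule
$s_{\rm bin}$ & $N^2$ & $N\log N$ & $N/(M^2\log N)$\\
$s_{\rm box}$ & $N^2$ & $N\log N$ & $N/M$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{th:main}
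Let the complex be drawn from $\mathcal X(N,\varphi,p)$. There are $c_0,C_0>0$, depending only on $\varphi$ and $p$, such that the following hold w.h.p., uniformly in $1\le M\le N^{1/50}$ and simultaneously for all filters.
\begin{enumerate}
\item[(a)] An explicit set of at most $C_0s_{\rm bin}$ edges is identifying. An explicit set of at most $C_0s_{\rm box}$ edges has $\cK=\{\mathbf0\}$, and is identifying and tight. Both sets are chosen without knowledge of $\bt^o$ or $\bh^o$, and both contain an edge of a filled triangle.
\item[(b)] For $M\ne2$, no set of at most $c_0s_{\rm bin}$ edges is identifying, and no set of at most $c_0s_{\rm box}$ edges is tight. For $M=2$, any given rule that selects at most $c_0N\log N$ edges from $G$ alone yields a set that is neither identifying nor tight.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

For $M\ge3$, part (b) is a case of the following general bound.

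\begin{theorem}\label{th:conv}
Let $G$ be any graph, and fill its cliques independently with probability $p\in(0,1)$. There is $c_p>0$, depending only on $p$, such that with probability at least $1-2e^{-c_pT}$,
\[
|\cS|>\frac{c_pT}{EM^2\log N}\ \text{ for every identifying set},\qquad
|\cS|>\frac{c_pT}{EM}\ \text{ for every tight set}.
\]
\end{theorem}
\begin{proof} See Appendix C. \end{proof}

\begin{remark}
Already for $M=3$, observing $O(N/\log N)$ edges determines the state of all $\Theta(N^3)$ cliques, although almost no clique shares even a vertex with a sensor. Beyond that order, the required number of sensors falls as $M^{-2}$.
\end{remark}

\begin{remark}
For $M\ge3$ the two thresholds differ by a factor $M\log N$. Between them, a well-placed set of sensors determines the complex, but $J$ has spurious fractional global minimizers for every placement. The method of \cite{MBD} adds $\ell_0$ penalties that attract $\bt$ to binary values. In this range some such use of integrality is needed, even with unlimited data.
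\end{remark}

\subsection{Sampling Design}
For $M=1$ we observe all edges. For $M\ge2$ we fix disjoint vertex sets $X,Y$ and observe all edges of $G$ between them. Let $C$ be a large constant depending on $\varphi$ and $p$. For $M=2$, take $|X|=\lceil C\log N\rceil$ and let $Y$ contain all other vertices. For $M\ge3$, let $q$ be the largest power of two not exceeding $N^{1/24}$, and set
\begin{equation}\label{eq:design}
\kappa=\kappa_{\ZZ}=\lceil2M^2\log N\rceil,\qquad \kappa_{\FF}=M,\qquad |X|=q^{10},\qquad |Y|=\Big\lceil\frac{CN}{\kappa_R\,q^{10}}\Big\rceil .
\end{equation}
The choice $R=\ZZ$ gives the first set of Theorem~\ref{th:main}(a), and $R=\FF$ gives the second.

The proof proceeds as follows. A second solution yields a flow $\mathbf z$, from a family of size $2^{O(N)}$, such that $\mathbf z,\bL\mathbf z,\dots,\bL^{M-1}\mathbf z$ all vanish on $\cS$. These vectors are polynomials in the same random indicators, so they cannot be treated as independent. We instead compare two bounds on their trajectory up to step $k$. Its probability is controlled by the concentration of the sums \eqref{eq:L} at step $k-1$. Its description length is controlled by their concentration at step $k$, with a saving. Trajectories that are both improbable and short to describe almost never occur, so the concentration must drop at every step. Modulo two, the gain is a constant number of bits per step. Given this, the gain over the integers is of order $k\log N$ bits at step $k$, for a total of order $M^2\log N$.

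Weighing the number of structured vectors against their probability is the strategy of inverse Littlewood--Offord theory \cite{TV,FJLS}. From that theory we also borrow the use of dissociated sets \cite{TV} and the Fourier method of Hal\'asz \cite{Halasz}. What we add is the iteration along the powers of a single random matrix, with a gain that increases at each step.

\section{Adaptive Topology Inference}
The proof of Lemma~\ref{lem:min} is constructive, and leads to Algorithm~\ref{alg}. Each sensor estimates its own vector $\bg_e$ by ordinary LMS. The integrality of $\bw_{e,m}$ then removes the estimation error. Let $\boldsymbol\Pi$ be the orthogonal projector onto $\ker\bL_d$.

\begin{algorithm}[h]
\caption{LMS with exact topology decoding}\label{alg}
\begin{algorithmic}[1]
\State Start from $\hat\bg_e=\mathbf0$. At every $(M+1)$-th time $n$, each sensor performs
$\hat\bg_e\leftarrow\hat\bg_e+\mu\,d_e(n)\bar\bx(n)\big(y_e(n)-\bar\bx(n)^T\hat\bg_e\big)$.
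\State To decode, set $\mathbf f_{e,m}=\boldsymbol\Pi\hat\bg_{e,m}$ for $m\ge1$, and $\hat\bw_{e,0}=\one_e$.
\State Let $\hat h_{1,u}$ be the entry of largest modulus among $\mathbf f_{e,1}(y,c)$, for $e=(x,y)\in\cS$ and $c\in\cN_{xy}$. Let $e_0$ be its sensor.
\For{$m=1,\dots,M$}
\State If $m\ge2$, set $\hat h_{m,u}=[\mathbf f_{e_0,m}]_{e_0}/(\hat\bw_{e_0,1}^T\hat\bw_{e_0,m-1})$.
\State For $e\in\cS$, obtain $\hat\bw_{e,m}$ by rounding $\mathbf f_{e,m}/\hat h_{m,u}$ to the nearest integer vector.
\State Set $\hat h_{m,d}=\hat\bg_{e_0,m}^T\bL_d^m\one_{e_0}/\|\bL_d^m\one_{e_0}\|^2$.
\EndFor
\State Set $\hat h_{0,u}=[\hat\bg_{e_0,0}]_{e_0}$. Find a binary $\bt$ with $\bL(\bt)\hat\bw_{e,m}=\hat\bw_{e,m+1}$ for all $e\in\cS$ and $0\le m<M$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
Let $\cS$ be identifying and contain an edge of a filled triangle. Let input, noise and sampling be i.i.d.\ in time, with $\bx(n)$ Gaussian of covariance $\mathbf C_x$ and noise variances at most $\sigma^2$. Put $\Theta=(M+1)\operatorname{Tr}\mathbf C_x$ and $\lambda_x=\lambda_{\min}(\mathbf C_x)$. Suppose that $0<\mu\le1/(3\Theta)$ and $0<\varepsilon\le\min_{m\ge1}|h^o_{m,u}|/(10N^M)$. After $j$ updates, Algorithm~\ref{alg} returns $\bt^o$ exactly, and every filter coefficient to within $\varepsilon$, except with probability at most
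\[
\frac1{\varepsilon^2}\sum_{e\in\cS}\Big(\exp(-\mu\pi_e\lambda_xj)\,\|\bg_e(\bh^o,\bt^o)\|^2+\frac{\mu\sigma^2\Theta}{\lambda_x}\Big).
\]
If $\cK=\{\mathbf0\}$, the last step only requires solving a linear system.
\end{theorem}
\begin{proof} See Appendix D. \end{proof}

Fix $M$, the filter and the noise level, and keep the nonzero $\pi_e$ and the eigenvalues of $\mathbf C_x$ between positive constants. Theorems~\ref{th:main} and \ref{th:alg} then give exact recovery from $O(s_{\rm box})$ sensors, with polynomially many samples and operations. With $O(s_{\rm bin})$ sensors the number of samples remains polynomial, but we do not know how to perform the last step efficiently. For growing $M$, the sample bound scales as $N^{O(M)}$.

\section{Conclusions}
We determined, up to constants, how many edges must be observed to learn a dense random simplicial complex together with a filter of order $M\le N^{1/50}$. From order three on, the answer is $N/(M^2\log N)$, and relaxing the indicators raises it to $N/M$. The exponent $1/50$ has not been optimized. The lower bounds hold for all $M$, and it remains open whether they are attained all the way down to a bounded number of sensors. Matching upper bounds for sparse graphs, and efficient decoding between the two thresholds, are also open.

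\appendices
\section{Proof of Lemma \ref{lem:min}}
For $e=(x,y)$, the flow $\bL(\bd)\one_e$ has the value $\delta_{xyc}$ on the edge $(y,c)$. The case $m=0$ of \eqref{eq:K} therefore gives the first claim. By induction on $m$,
\begin{equation}\label{eq:equiv}
\bt-\bt^o\in\cK\iff \bL(\bt)^m\one_e=\bw_{e,m}\ \text{ for all } e\in\cS,\ 1\le m\le M .
\end{equation}
Hence $(\bh^o,\bt^o+\bd)$ is a minimizer for every $\bd\in\cK$.

Now let $(\bh,\bt)$ be a minimizer with $\bt\in[0,1]^T$, and let the sensor $e_0$ lie in a filled triangle $\tau_0$. Equality of the $\bg_{e,0}$ gives $h_{0,u}=h^o_{0,u}$. For $m\ge1$, project $\bg_{e,m}$ onto $\ker\bL_d$ and onto its orthogonal complement. Since $\bL_d^m\one_e\neq\mathbf0$, this gives $h_{m,d}=h^o_{m,d}$ and
\begin{equation}\label{eq:upper}
h_{m,u}\bL(\bt)^m\one_e=h^o_{m,u}\bw_{e,m},\qquad e\in\cS .
\end{equation}
As $\bL$ is positive semidefinite and $\bL\one_{e_0}\ne\mathbf0$, we have $[\bL^m]_{e_0,e_0}>0$ for all $m$. For $m=1$ and $e=e_0$, the $e_0$-entry of \eqref{eq:upper} shows that $\lambda=h^o_{1,u}/h_{1,u}$ is well defined and positive. Rescale the pair by $1/\lambda$, so that $h_{1,u}=h^o_{1,u}$ and $\bL(\bt)\one_e=\bw_{e,1}$.

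Let $m\ge2$, and suppose that $\bL(\bt)^{m-1}\one_e=\bw_{e,m-1}$ for all sensors. By symmetry,
\[
[\bL(\bt)^m]_{e_0,e_0}=\bw_{e_0,1}^T\bw_{e_0,m-1}=[\bL^m]_{e_0,e_0}>0 .
\]
So \eqref{eq:upper} gives $h_{m,u}=h^o_{m,u}$, and then $\bL(\bt)^m\one_e=\bw_{e,m}$. By \eqref{eq:equiv}, the original $\bt$ equals $\lambda(\bt^o+\bd)$ with $\bd\in\cK$. Finally $t_{\tau_0}=\lambda$, so $\lambda=1$ if $\bt$ is binary. \qed

\section{Proof of Theorem \ref{th:main}}
In this appendix $t_\tau$ denotes the true indicators, $\bar p=p(1-p)$, and $N$ is large. All asymptotic estimates are uniform in $M\le N^{1/50}$.

\subsection{Part (b), and the order $M=1$}
W.h.p.\ $E=\Theta(N^2)$ and $T=\Theta(N^3)$. For $M\ge3$, part (b) thus follows from Theorem~\ref{th:conv}, which is proved independently in Appendix C.

Call a clique $\tau$ \emph{invisible} if $\bb_\tau^T\bw_{e,m}=0$ for all $e\in\cS$ and $m<M$. Flipping $t_\tau$ then gives another minimizer with the same filter, so $\cS$ is neither identifying nor tight. For $M=1$, every clique without a sensor is invisible, and such a clique exists if $|\cS|<T/N$. Observing all edges gives $\cK=\{\mathbf0\}$. This proves both parts for $M=1$.

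Let $M=2$ and $|\cS|\le c_0N\log N$. At least $N/2$ vertices meet at most $\Delta=4c_0\log N$ sensors. Among them, choose greedily a set $I$ of at least $N/(2\Delta+2)$ vertices that spans no sensor. Any $\lceil\sqrt N\rceil$ vertices contain $\Omega(N)$ edge-disjoint triples, and so span a clique except with probability $e^{-\Omega(N)}$. W.h.p.\ this holds for all such sets, and then $I$ contains $N^{3/4}$ vertex-disjoint cliques. They can be chosen from $G$ alone.

One of these cliques, $\tau$, is invisible if all the cliques that share a side with $\tau$ and contain a sensor are empty. There are at most $6\Delta$ of those. Each meets $I$ exactly in a side of $\tau$, so the families for different $\tau$ are disjoint. For small $c_0$, each family is empty with probability at least $(1-p)^{6\Delta}\ge N^{-1/2}$, independently. Hence some $\tau$ is invisible w.h.p.

It remains to prove part (a) for $M\ge2$.

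\subsection{Typical complexes}
For an edge $ab$, and an edge $xy$ inside $\cN_{ab}$, put
\[
\sigma_{xy}=t_{xya}-t_{xyb}\in\{0,\pm1\}.
\]
For $M\ge3$ we use the parameters in \eqref{eq:design} together with
\[
\omega=q^3,\qquad\beta=q^5,\qquad\zeta=q^9 .
\]
Choose, by a fixed rule, largest subsets $X'\subseteq X\cap\cN_{ab}$ and $U\subseteq Y\cap\cN_{ab}$ whose sizes are multiples of $\zeta$, and let $u=|U|$. Partition $U$ into \emph{groups} of size $\zeta$. Also partition each of $X'$ and $U$ into \emph{center sets} of size $\omega$. These sets depend only on the edges at $a$ and $b$.

\begin{lemma}\label{lem:typ}
W.h.p., any two cliques are joined by a chain of cliques in which consecutive ones share an edge, some sensor lies in a filled triangle, and every edge $ab$ has the following properties, of which (P2)--(P4) concern $M\ge3$.
\begin{enumerate}
\item[(P1)] The sensors $xy$ inside $\cN_{ab}$ with $\sigma_{xy}\ne0$ form a connected graph on $(X\cup Y)\cap\cN_{ab}$.
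\item[(P2)] $|X'|\ge\varphi^2|X|/2$ and $u\ge\varphi^2|Y|/2$.
\item[(P3)] Any two vertices outside $\{a,b\}$ have $(1\pm1/q)\varphi^2|Q|$ common neighbors in each group or center set $Q$.
\item[(P4)] For every $c\in\cN_{ab}\setminus(X\cup Y)$, at least $\gamma|X'|u$ pairs $(x,y)\in X'\times U$ form a clique with $c$ and have $\sigma_{yc}-\sigma_{xc}$ odd. Also, at least $\gamma u^3$ triples $(x,y,x')\in U^3$ form a complete graph on four vertices with $c$ and have $\sigma_{yc}-\sigma_{xc}$ odd.
\end{enumerate}
Here $\gamma>0$ depends only on $\varphi$ and $p$.
\end{lemma}
\begin{proof}
W.h.p.\ any six vertices have a common neighbor. Given cliques $xyc$ and $x'y'c'$, let $w$ be a common neighbor of their vertices, and $w'$ one of $x,x',w$. Then $xyc$, $xyw$, $xww'$, $x'ww'$, $x'y'w$, $x'y'c'$ is a chain.

Fix $a,b$ and expose their edges. By the Chernoff bound, (P2) holds, and both $X\cap\cN_{ab}$ and $Y\cap\cN_{ab}$ have size $\Omega(|X|)$, except with probability $e^{-\Omega(|X|)}$. The graph in (P1) is a random bipartite graph with edge probability $2\varphi\bar p$. Any two vertices on the same side have a common neighbor in it, except with probability $N^2e^{-\Omega(|X|)}$. This gives (P1), and each edge of that graph lies in a filled triangle. By the Chernoff bound, (P3) fails with probability at most $N^3e^{-\Omega(q)}$.

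For (P4), expose the edges at $c$ and the values $\sigma_{xc}$. Except with probability $e^{-\Omega(|X|)}$, a constant fraction of each of $X'$ and $U$ consists of neighbors $x$ of $c$ with $\sigma_{xc}$ odd, and likewise with $\sigma_{xc}$ even. Now expose the edges inside $X'\cup U$. The two counts have means $\Omega(|X'|u)$ and $\Omega(u^3)$. By the bounded differences inequality, they exceed half their means except with probability $e^{-\Omega(u)}$. A union bound over $a,b,c$ finishes the proof, provided $C$ is large when $M=2$.
\end{proof}

For $M\ge3$, the definitions and (P2) give
\begin{equation}\label{eq:scales}
\kappa=o(q),\qquad u=\Omega(N^{13/24}),\qquad \zeta\kappa=o(u),\qquad \zeta=o(|X'|),\qquad \kappa_R|X'|u\ge\varphi^4CN/4 .
\end{equation}

\subsection{Reduction to patterns, and the orders $2\le M\le9$}
Let $R\in\{\ZZ,\FF\}$. An \emph{$R$-pattern} consists of an edge $ab$ and a vector $(\eta_c)_{c\in\cN_{ab}}$ with entries in $\{0,\pm1\}\subseteq R$ that has both a zero and a nonzero entry. There are at most $N^23^N$ patterns. The \emph{trajectory} of a pattern, computed in $R$, is
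\[
\bv_0=\sum_c\eta_c\bb_{abc},\qquad \bv_m=\bL^m\bv_0 .
\]
The pattern is \emph{blind} if $\bv_0,\dots,\bv_{M-1}$ vanish on $\cS$.

Assume the conclusions of Lemma~\ref{lem:typ}, and let $\mathbf0\ne\bd\in\cK$. By Lemma~\ref{lem:min}, $\bd$ vanishes on some clique. Following a chain, we find an edge $ab$ for which $\eta_c=\delta_{abc}$ has both a zero and a nonzero entry. Since $\sum_c\eta_c\bb_{abc}=\bL(\bd)\one_{ab}$, we have
\[
\one_e^T\bL^m\sum_c\eta_c\bb_{abc}=\one_{ab}^T\bL(\bd)\bw_{e,m}=0,\qquad e\in\cS,\ m<M.
\]
If $\cS$ is not identifying, we can take $\bd\in\{0,\pm1\}^T$, and we obtain a blind $\ZZ$-pattern. If $\cK\ne\{\mathbf0\}$, we can take $\bd$ integral, because \eqref{eq:K} has integer coefficients. Dividing $\eta$ by the greatest common divisor of its entries and reducing modulo two then gives a blind $\FF$-pattern. \emph{It suffices to show that, for the design associated with $R$, w.h.p.\ no $R$-pattern is blind.}

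By \eqref{eq:L}, every edge $xy$ inside $\cN_{ab}$ satisfies
\begin{equation}\label{eq:v1}
\bv_1(x,y)=(\eta_y-\eta_x)\sigma_{xy}.
\end{equation}
By (P1), a blind pattern takes a constant value $\eta_*$ on $(X\cup Y)\cap\cN_{ab}$. For $M=2$ this set is all of $\cN_{ab}$, so no pattern is blind.

From now on let $M\ge3$, and fix a pattern that has such a constant value $\eta_*$. The set $D=\{c:\eta_c\ne\eta_*\}$ is disjoint from $X\cup Y$, and it contains a vertex $c$ with $\eta_c-\eta_*$ odd. We condition on $G$ and on the indicators of all cliques containing $a$ or $b$. These determine whether (P1)--(P4) hold for $ab$, and we assume that they do. They also determine $\bv_0$ and $\bv_1$, since $\curl\bv_0$ vanishes on all other cliques. Both vectors vanish on the edges inside $X'\cup U$. For a clique with $x,y\in X'\cup U$ and $c\in D$, equation \eqref{eq:v1} gives
\begin{equation}\label{eq:curl1}
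\curl\bv_1(x,y,c)=(\eta_c-\eta_*)(\sigma_{yc}-\sigma_{xc}).
\end{equation}

Suppose that $3\le M\le9$. By (P4), at least $\gamma|X'|u/2$ sensors $(x,y)\in X'\times U$ have at least $\gamma|D|/2$ nonzero coefficients \eqref{eq:curl1}. Condition on all indicators except the $t_{xyc}$ with $(x,y,c)\in X'\times U\times D$. The values $\bv_2(x,y)$ at these sensors are then independent, and each is zero with probability at most $1-\bar p$. For $R=\FF$ and large $C$, the pattern is therefore blind with probability at most $4^{-N}$, by \eqref{eq:scales}. This suffices for the union bound.

For $R=\ZZ$, we also use that a linear form with $j$ nonzero coefficients in independent Bernoulli($p$) variables takes any given value with probability $O(j^{-1/2})$ \cite{Rog}. So the pattern is blind with probability at most $(|D|+1)^{-c'CN/\log N}$, where $c'=c'(\varphi,p)>0$. There are $2^{O(\sqrt N\log N)}$ patterns with $|D|\le\sqrt N$. For all others, the bound is at most $4^{-N}$ when $C$ is large. The union bound again applies.

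In the rest of the proof, $M\ge10$.

\subsection{Concentration and short descriptions}
Write $\mathbf V_k=(\bv_0,\dots,\bv_k)$, an edge signal with values in $R^{k+1}$. Over $\ZZ$ we have $\|\bv_m\|\le N^{m+1}$. Thus the entries of $\mathbf V_{M-1}$ and of $\curl\mathbf V_{M-2}$ have modulus at most $N^M$. We will use that, in any dimension up to $M$, there are at most $2^\kappa$ integer vectors with entries of modulus at most $N^{M+1}$.

For $2\le k\le M-2$, an edge $xy$ with $x\in X'\cup U$ and $y\in U$, and a group $Z$, define the \emph{list}
\[
\alpha_k(x,y,Z)=\big(\curl\mathbf V_k(x,y,c)\big)_{c\in Z\cap\cN_{xy}} .
\]
We attach three quantities to a list $\alpha=(\alpha_c)$.

\noindent\textbf{Concentration.} Let the $\xi_c$ be independent, equal to each of $\pm1$ with probability $\bar p/2$, and zero otherwise. Put $\psi(z)=1-\bar p+\bar p\cos2\pi z\ge1/2$, and
\[
\rho(\alpha)=\mathbb P\Big(\sum_c\xi_c\alpha_c=0\Big)=\mathbb E_\theta\prod_c\psi(\theta\cdot\alpha_c),\qquad H(\alpha)=-\log\rho(\alpha).
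\]
Here $\theta$ is uniform on $[0,1)^{k+1}$ if $R=\ZZ$, and on $\{0,\frac12\}^{k+1}$ if $R=\FF$. By Fourier inversion, zero is a most likely value of the sum, so $0\le H\le\kappa_R$. Since $|1-p+pe^{2\pi iz}|\le\psi(z)$, Fourier inversion also gives
\begin{equation}\label{eq:small}
\max_w\mathbb P\Big(\sum_ct_c\alpha_c=w\Big)\le2^{-H(\alpha)}
\end{equation}
for a fixed list and independent Bernoulli($p$) variables $t_c$.

\noindent\textbf{Robust rank.} Reduce the list modulo two, and start from $W=\FF^{k+1}$. As long as some proper subspace of $W$ misses at most $\beta$ of the terms lying in $W$, replace $W$ by such a subspace, chosen by a fixed rule. Let $r(\alpha)$ be the final dimension. At most $M\beta$ terms lie outside the final $W$, and each proper subspace of $W$ misses more than $\beta$ of the terms lying in $W$.

\noindent\textbf{Parity.} The \emph{parity} of a term is that of its $\bv_2$-coordinate. Let $\chi(\alpha)=1$ if more than $M\beta$ terms are odd, and $\chi(\alpha)=0$ otherwise.

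\begin{lemma}\label{lem:header}
Every list $\alpha$ can be given a \emph{header} of $O(\beta\kappa)$ bits with the following property. The header determines a number $\ell(\alpha)\in[0,\kappa+1]$. For each position $c$, the header and the parity of $\alpha_c$ determine a set of at most $2^{\ell(\alpha)}$ vectors that contains $\alpha_c$. Moreover,
\begin{align}
\ell&=r-\chi\quad\text{and}\quad H\ge r-o(1) &&\text{if }R=\FF,\label{eq:costF}\\
\ell&\le H+1-r\log q &&\text{if }R=\ZZ.\label{eq:costZ}
\end{align}
\end{lemma}
\begin{proof}
For $R=\FF$, the header records $W$, $\chi$, and the positions and values of the terms outside $W$. If $\chi=1$, then $W$ contains an odd vector, and hence exactly $2^{r-1}$ vectors of each parity. So we can take $\ell=r-\chi$. A fraction $2^{-r}$ of the $\theta$ annihilate $W$. For each of the others, more than $\beta$ factors $\psi(\theta\cdot\alpha_c)$ equal $1-2\bar p$. Thus $\rho\le2^{-r}+(1-2\bar p)^\beta$, and \eqref{eq:costF} follows from $r\le M=o(\beta)$.

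Let $R=\ZZ$. Let $f$ be the probability mass function of $\sum_c\xi_c\alpha_c$, and put $\Psi(\theta)=\prod_c\psi(\theta\cdot\alpha_c)$. Write $\mathbb E_*$ for expectation under the density $\Psi/\rho$. For an integer vector $w$, define $|w|_*\ge0$ by
\[
|w|_*^2=1-\frac{f(w)}\rho=\mathbb E_*(1-\cos2\pi\theta\cdot w)=\tfrac12\mathbb E_*|1-e^{2\pi i\theta\cdot w}|^2 .
\]
The last expression shows that $|\cdot|_*$ is even and subadditive. By Jensen's inequality,
\[
\bar p\sum_c|\alpha_c|_*^2\le\mathbb E_*\ln(1/\Psi)\le\ln(1/\rho)\le\kappa .
\]
Call a term \emph{short} if $|\alpha_c|_*\le1/(3q\kappa)$. At most $9q^2\kappa^3/\bar p\le\beta$ terms are not short. By the construction of $W$, there are short terms $a_1,\dots,a_r$ that are linearly independent modulo two.

Let $\Lambda$ be a maximal set of short terms whose subset sums are distinct. There are at most $2^\kappa$ possible sums, so $|\Lambda|\le\kappa$. By maximality, every short term lies in the set $\Sigma$ of linear combinations of $\Lambda$ with coefficients in $\{0,\pm1\}$. The header records $\Lambda$ and the positions and values of the terms that are not short. We set $\ell=\log|\Sigma|$.

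To bound $|\Sigma|$, consider the vectors
\[
qw+\sum_{j=1}^rn_ja_j,\qquad w\in\Sigma,\quad n_j\in\{0,\dots,q-1\}.
\]
Since $q$ is a power of two and the $a_j$ are independent modulo two, the residue of such a vector modulo $q$ determines the $n_j$. So these $q^r|\Sigma|$ vectors are distinct. Each is a signed sum of at most $2q\kappa$ short terms. It therefore has $|\cdot|_*\le2/3$, and so has mass at least $\rho/2$ under $f$. Hence $q^r|\Sigma|\le2/\rho$, which is \eqref{eq:costZ}.
\end{proof}

\subsection{Growth along the trajectory}
The lists depend on the same indicators to which we want to apply \eqref{eq:small}. The next lemma handles this by considering one candidate trajectory at a time.

\begin{lemma}\label{lem:freeze}
Let $\cB$ be a set of cliques, and $\cE$ a set of edges containing all their sides. Fix the indicators outside $\cB$. For an array $A$ on $\cE$ with values in $R^{k+1}$, let $A'$ be $A$ without its last coordinate. There are deterministic vectors $o_A(x,y)$ such that the event $\mathbf V_k|_\cE=A$ implies
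\begin{equation}\label{eq:freeze}
\sum_{c:\,xyc\in\cB}t_{xyc}\curl A'(x,y,c)=o_A(x,y)\qquad\text{for all } xy\in\cE .
\end{equation}
\end{lemma}
\begin{proof}
Write $\bL=\bL_{\rm out}+\bL_\cB$, where $\bL_\cB$ is the contribution of $\cB$ and $\bL_{\rm out}$ is fixed. Outside $\cE$, the vector $\bv_{m+1}$ agrees with $\bL_{\rm out}\bv_m$. On $\cE$ it is prescribed by $A$. By induction, on the given event, $\bv_0,\dots,\bv_k$ are functions of $A$ alone. So are the vectors $\bL_\cB\bv_m=\bv_{m+1}-\bL_{\rm out}\bv_m$ for $m<k$, whose entries form the left side of \eqref{eq:freeze}.
\end{proof}

For a function $F$ of lists and a set $Q\subseteq X'\cup U$, define
\[
\av{F}_{k,Q}=\frac{\zeta}{|Q|u^2}\sum_{x\in Q}\ \sum_{y\in U,\ y\sim x}\ \sum_ZF\big(\alpha_k(x,y,Z)\big),\qquad \av F_k=\av F_{k,U},
\]
where $y\sim x$ denotes adjacency and $Z$ runs over the groups. Note that $\av F_k$ is the mean of $\av F_{k,Q}$ over the center sets $Q\subseteq U$.

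\begin{lemma}\label{lem:transfer}
Fix $\varepsilon>0$. With probability $1-e^{-\Omega(u^2)}$,
\[
\av\ell_{k,Q}\ge\av H_{k-1}-\varepsilon\qquad\text{for all $3\le k\le M-2$ and all center sets } Q .
\]
\end{lemma}
\begin{proof}
Fix $k$ and $Q$. Let $\cB$ and $\cE$ be the cliques and edges inside $U$, and condition on the indicators outside $\cB$. Since $\bv_1$ vanishes on $\cE$, this fixes $\bv_2$. The number $\av H_{k-1}$ is a function of $A=\mathbf V_k|_\cE$, which we denote by $\bar H(A)$.

\emph{Probability of an array.} Fix $A$ and a group $Z$. Condition further on all indicators except those of the cliques in $\cB$ with exactly one vertex in $Z$. For the edges $xy$ inside $U\setminus Z$, the equations \eqref{eq:freeze} involve disjoint sets of the remaining indicators. By \eqref{eq:small},
\[
-\log\mathbb P(\mathbf V_k|_\cE=A)\ge\sum_{xy\subseteq U\setminus Z}H\big(\alpha_{k-1}(x,y,Z)\big),
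\]
where the lists are computed from $A$ and each edge is counted once. Including the edges that meet $Z$ would add at most $\zeta u\kappa=o(u^2)$ to the sum. Averaging over $Z$ gives
\begin{equation}\label{eq:prob}
\mathbb P(\mathbf V_k|_\cE=A)\le2^{-u^2(\bar H(A)-o(1))/2}.
\end{equation}

\emph{Number of arrays.} We count the arrays $A$ that can occur together with $\av\ell_{k,Q}\le w$. Record $\mathbf V_k(x,y)$ for all edges with $x\in Q$ and $y\in U$, and the headers of all the lists $\alpha_k(x,y,Z)$ with $x\in Q$. By \eqref{eq:scales}, the length of this record is
\[
O\big(\omega u\kappa+\omega u^2\beta\kappa/\zeta\big)=o(u^2)\ \text{ bits}.
\]
Let $yc$ be an edge inside $U\setminus Q$, let $Z$ be the group of $c$, and let $x\in Q\cap\cN_{yc}$. Then
\[
\mathbf V_k(y,c)=\curl\mathbf V_k(x,y,c)-\mathbf V_k(x,y)-\mathbf V_k(c,x).
\]
The last two terms are recorded, and the parity of the first is known because $\bv_2$ is fixed. By Lemma~\ref{lem:header}, the record leaves at most $2^{\ell(\alpha_k(x,y,Z))}$ possibilities for $\mathbf V_k(y,c)$.

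We may use any $x\in Q\cap\cN_{yc}$, and we may exchange $y$ and $c$. By (P3) this gives at least $2(1-1/q)\varphi^2\omega$ bounds for each edge, and we take their geometric mean. Again by (P3), each list is used by at most $(1+1/q)\varphi^2\zeta$ edges. The logarithm of the number of arrays consistent with a given record is thus at most
\[
\frac{1+1/q}{1-1/q}\cdot\frac{\zeta}{2\omega}\sum_{x\in Q}\sum_{y,Z}\ell\big(\alpha_k(x,y,Z)\big)=\frac{u^2}2\big(\av\ell_{k,Q}+O(\kappa/q)\big).
\]
Summing over the records, we find at most $2^{u^2(w+o(1))/2}$ arrays.

Together with \eqref{eq:prob}, this shows that
\[
\mathbb P\big(\av\ell_{k,Q}\le w,\ \av H_{k-1}\ge w+\varepsilon/2\big)\le2^{-u^2(\varepsilon/4-o(1))}.
\]
A union bound over $k$, $Q$, and the multiples $w$ of $\varepsilon/2$ in $[0,\kappa]$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:growth}
There is $c_1=c_1(\varphi,p)>0$ such that, with probability $1-e^{-\Omega(u^2)}$, every center set $Q$ satisfies $\av H_{M-2,Q}\ge c_1\kappa_R$.
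\end{lemma}
\begin{proof}
\emph{Odd terms.} Take $c\in D$ with $\eta_c-\eta_*$ odd, and condition temporarily on all indicators except the $t_{xyc}$ with $x,y\in U$. For a triple $(x,y,x')$ counted in (P4), the coefficient of $t_{xyc}$ in $\curl\bv_2(x,y,x')$ is \eqref{eq:curl1}, which is odd. So this curl is odd with probability at least $\bar p$. Each of the $O(u^2)$ indicators affects $O(u)$ triples. By the bounded differences inequality, with probability $1-e^{-\Omega(u^2)}$, at least $\bar p\gamma u^3/2$ ordered cliques inside $U$ have odd $\curl\bv_2$. Each is one term of one list. A list has at most $\zeta\chi+M\beta$ odd terms, so for every $k\geq 2$,
\[
\av\chi_k\ge\bar p\gamma/2-M\beta/\zeta\ge2\gamma_1,\qquad\text{where }\gamma_1=\bar p\gamma/5 .
\]

\emph{Growth modulo two.} Let $R=\FF$. Apply Lemma~\ref{lem:transfer} with $\varepsilon=\gamma_1/2$, and use \eqref{eq:costF}. For $3\le k\le M-2$ and every center set $Q$, we get
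\begin{equation}\label{eq:recF}
\av r_{k,Q}\ge\av r_{k-1}+\av\chi_{k,Q}-\gamma_1 .
\end{equation}
Averaging over $Q\subseteq U$ gives $\av r_k\ge\av r_{k-1}+\gamma_1$, and hence
\begin{equation}\label{eq:rank}
\av r_k\ge\gamma_1(k-2).
\end{equation}
For an arbitrary center set, \eqref{eq:costF} and \eqref{eq:recF} now yield $\av H_{M-2,Q}\ge\gamma_1(M-6)-o(1)$. As $M\ge10$, this is the claim for $\FF$.

\emph{Growth over the integers.} Let $R=\ZZ$. The reduction of our pattern modulo two is an $\FF$-pattern that is constant on $(X\cup Y)\cap\cN_{ab}$. Its lists have the same robust ranks, so \eqref{eq:rank} holds with probability $1-e^{-\Omega(u^2)}$. Apply Lemma~\ref{lem:transfer} over $\ZZ$ with $\varepsilon=1$. By \eqref{eq:costZ},
\[
\av H_{k,Q}\ge\av H_{k-1}+\av r_{k,Q}\log q-2 .
\]
For $3\le k\le M-3$, average this over $Q\subseteq U$ and insert \eqref{eq:rank}. Then use it once more with $k=M-2$ and an arbitrary center set. The result is
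\[
\av H_{M-2,Q}\ge\gamma_1\binom{M-4}2\log q-2M\ge c_1\kappa .\qedhere
\]
\end{proof}

\subsection{The sensors detect every pattern}
On the event of Lemma~\ref{lem:growth}, average over the center sets in $X'$. This gives a group $Z$ for which the sum of $H(\alpha_{M-2}(x,y,Z))$ over the edges $(x,y)\in X'\times U$ is at least $c_1\kappa_R|X'|u$. The edges with $y\in Z$ contribute at most $\kappa_R|X'|\zeta$, so
\begin{equation}\label{eq:goodZ}
\sum_{x\in X'}\ \sum_{y\in U\setminus Z,\ y\sim x}H\big(\alpha_{M-2}(x,y,Z)\big)\ge\tfrac12c_1\kappa_R|X'|u .
\end{equation}

Now fix any group $Z$. We bound the probability that \eqref{eq:goodZ} holds and the pattern is blind. Let $\cB$ consist of the cliques $xyc$ with $x\in X'$, $y\in U\setminus Z$ and $c\in Z$, and condition on all other indicators. Let $\cE$ consist of the edges between $X'$ and $U$, which are sensors, and the edges between $Z$ and $U\setminus Z$.

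For a blind pattern, $A=\mathbf V_{M-1}|_\cE$ vanishes on the sensors, so it has at most $2^{\kappa_R\zeta u}$ possible values. Whether \eqref{eq:goodZ} holds is determined by $A$. For each $A$, the equations \eqref{eq:freeze} with $x\in X'$ and $y\in U\setminus Z$ involve disjoint sets of indicators. By \eqref{eq:small}, an array satisfying \eqref{eq:goodZ} therefore occurs with probability at most $2^{-c_1\kappa_R|X'|u/2}$. Summing over $A$ and $Z$, and using \eqref{eq:scales} with $C$ large, we obtain
\[
\mathbb P(\text{the pattern is blind})\le e^{-\Omega(u^2)}+u\,2^{\kappa_R\zeta u-c_1\kappa_R|X'|u/2}\le e^{-\Omega(N^{13/12})}+4^{-N}.
\]
There are at most $N^23^N$ patterns, so w.h.p.\ none is blind. Since $|\cS|\le|X||Y|\le2CN/\kappa_R$, part (a) follows. \qed

\section{Proof of Theorem \ref{th:conv}}
Each binary vector has probability at most $p_*^T$, where $p_*=\max(p,1-p)<1$. It is enough to show that, for small $c_p$, at most $p_*^{-T/2}$ vectors $\bt^o$ violate each claim. The empty set is neither identifying nor tight. In each case, let $s$ be the integer part of the stated bound, and assume that $s\ge1$.

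Suppose that $\bt^o$ has an identifying set $\cS$ with $|\cS|\le s$. By \eqref{eq:equiv}, $\bt^o$ is determined by $\cS$ and the vectors $\bw_{e,m}$ for $e\in\cS$ and $1\le m\le M$. Their entries are integers of modulus at most $N^M$. The number of such $\bt^o$ is therefore at most $2^E(2N^M+1)^{sME}=2^{O(c_pT)}$.

Suppose instead that $\bt^o$ has a tight set $\cS$ with $|\cS|\le s$. Then no nonzero $\bd\in\cK$ satisfies $(1-2t^o_\tau)\delta_\tau\ge0$ for all $\tau$. Otherwise $(\bh^o,\bt^o+\varepsilon\bd)$ would be a feasible minimizer for small $\varepsilon>0$, and it is not a rescaling because $h^o_{1,u}\ne0$. By Stiemke's theorem of the alternative, $\cK^\perp$ contains a vector whose $\tau$-entry has the strict sign $1-2t^o_\tau$ for every $\tau$. By \eqref{eq:K}, its entries have the form
\[
\sum_{e\in\cS}\sum_{m=0}^{M-1}(\bb_\tau^T\mathbf a_{e,m})(\bb_\tau^T\bw_{e,m})
\]
for some $\mathbf a_{e,m}\in\mathbb R^E$. Treat both $\mathbf a_{e,m}$ and $\bw_{e,m}$ as free variables, padding with zeros if $|\cS|<s$. Then $\bt^o$ is determined by a strict sign pattern of one fixed family of $T$ quadratic polynomials in $K=2sME\le2c_pT$ variables. By Warren's theorem \cite{Warren}, $T\ge K$ real polynomials of degree at most two in $K$ variables have at most $(8eT/K)^K$ strict sign patterns. This is at most $(4e/c_p)^{2c_pT}$.

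Both counts are below $p_*^{-T/2}$ when $c_p$ is small. \qed

\section{Proof of Theorem \ref{th:alg}}
Successive updates use disjoint input windows, so their regressors are independent and the standard LMS variance relation \cite{Sayed} holds exactly. Let $\mathbf C=\mathbf I\otimes\mathbf C_x$, and let $\tilde\bg_e(j)$ be the error after $j$ updates. For Gaussian regressors, $\mathbb E\{\|\bar\bx\|^2\bar\bx\bar\bx^T\}=2\mathbf C^2+\Theta\mathbf C\preceq3\Theta\mathbf C$. Since $\mu\le1/(3\Theta)$,
\[
\mathbb E\|\tilde\bg_e(j+1)\|^2\le(1-\mu\pi_e\lambda_x)\,\mathbb E\|\tilde\bg_e(j)\|^2+\mu^2\pi_e\sigma^2\Theta .
\]
Iterate this bound and apply Markov's inequality. Except with the stated probability, $\|\tilde\bg_e(j)\|\le\varepsilon$ for all sensors. In that case $\|\mathbf f_{e,m}-h^o_{m,u}\bw_{e,m}\|\le\varepsilon$ for all $m\ge1$.

For $e=(x,y)$ we have $\bw_{e,1}(y,c)=t^o_{xyc}$. Step 3 therefore selects a filled triangle, and $|\hat h_{1,u}-h^o_{1,u}|\le\varepsilon$. Whenever $|\hat h_{m,u}-h^o_{m,u}|\le\varepsilon$, each entry of $\mathbf f_{e,m}/\hat h_{m,u}-\bw_{e,m}$ has modulus at most
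\[
\frac{\varepsilon(1+N^M)}{0.9\,|h^o_{m,u}|}<\frac12,
\]
so the rounding is exact. The next denominator in step 5 is then the positive integer $[\bL^{m+1}]_{e_0,e_0}$, which gives $|\hat h_{m+1,u}-h^o_{m+1,u}|\le\varepsilon$. By induction, all the $\hat\bw_{e,m}$ are exact.

The vector $\bL_d^m\one_{e_0}$ is nonzero, integral and orthogonal to $\bw_{e_0,m}$. So $\hat h_{m,d}$ has error at most $\varepsilon$, and the same is clear for $\hat h_{0,u}$. Finally, the real solutions of the system in the last step form the affine space $\bt^o+\cK$. Its only binary point is $\bt^o$, because $\cS$ is identifying. If $\cK=\{\mathbf0\}$, it has no other point at all. \qed

\end{document}
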